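\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\J{\mathcal{J}}
\def\D{\mathcal{D}}
\def\e{\varepsilon}

\begin{document}

\title{Double scaling limit of Jacobi coefficients for non analytic potentials:
a proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shcherbina's expansion of the Jacobi coefficients
$J^{(n)}_{n+k}$ of a critical matrix model in terms of the Hastings--McLeod solution
of the Painlev\'e II equation. The hypotheses are the original ones: the potential is
even, has six derivatives in $L_2$ near the limiting spectrum $[-2,2]$, and is regular
except for a double zero of the density at the origin. The proof uses first order
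perturbation theory for the square of the Jacobi matrix and a discrete maximum
principle. It gives the remainder $O(n^{-1}+|k/n|^{3/2})$ for $|k|\le\delta n$, with
some $\delta>0$. We show that the order $n^{-1}$ is optimal: the smaller remainder
stated in the original preprint fails for the quartic potential.
\end{abstract}

\section{Introduction}\label{sec:1}

A unitary invariant matrix model is the probability law
$Z_n^{-1}e^{-n\mathrm{Tr}V(M)}dM$ on $n\times n$ Hermitian matrices, where the
potential satisfies, for some $\epsilon>0$,
\begin{equation}\label{growth}
V(\lambda)\ge(2+\epsilon)\log(1+|\lambda|).
\end{equation}
As $n\to\infty$, the empirical distribution of the eigenvalues has a non random
limit \cite{BPS,Jo}. We denote its density by $\rho$ and its support by $\sigma$.
Local statistics are expressed through the polynomials $p^{(n)}_l$, $\deg p_l^{(n)}=l$,
orthonormal with the weight $e^{-nV}$. For even $V$ they are determined by the Jacobi
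coefficients $J_l^{(n)}>0$ in
\[
\lambda p^{(n)}_l=J^{(n)}_{l+1}p^{(n)}_{l+1}+J^{(n)}_{l}p^{(n)}_{l-1},\qquad J_0^{(n)}=0 .
\]

When $\rho$ has a double zero inside $\sigma$, the coefficients with $l$ close to $n$
are described by the Painlev\'e II equation. Bleher and Its \cite{BI} proved this for
the quartic potential, with an error $O(n^{-1})$ for $l-n=O(n^{1/3})$. For real analytic
potentials the limiting kernel was found in \cite{CK}, and the Jacobi coefficients,
with an error $O(n^{-2/3})$, in \cite{CKV}. These papers use the Riemann--Hilbert
method. Shcherbina \cite{Sh} treated potentials of finite smoothness by expanding the
string equations, and hers is the only proof in this generality that we know.
Our purpose is to give a simpler one.

We work under the conditions of \cite{Sh}.
\begin{description}
\item[C1.] \textit{$\sigma=[-2,2]$.}
\item[C2.] \textit{$V$ is even and locally Lipschitz, and
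$V^{(6)}\in L_2[-2-\e,2+\e]$ for some $\e>0$.}
\item[C3.] \textit{On $\sigma$ we have
$\rho(\lambda)=\frac1{2\pi}\lambda^2P_0(\lambda)\sqrt{4-\lambda^2}$ with $P_0>0$.}
\item[C4.] \textit{The set where
$u(\lambda)=2\int\log|\lambda-\mu|\rho(\mu)d\mu-V(\lambda)$ is maximal equals $\sigma$.}
\end{description}

\begin{remark}\label{rem:1}
We use the following standard facts \cite{BPS,Jo,ST}. The mean eigenvalue density
$n^{-1}\sum_{l<n}(p_l^{(n)})^2e^{-nV}$ converges weakly to $\rho$. If
$d\nu_0=d\mu/(\pi\sqrt{4-\mu^2})$ is the arcsine law on $\sigma$, then for
$\lambda\in\sigma$
\begin{gather}
V'(\lambda)=2\,\mathrm{p.v.}\!\int\frac{\rho(\mu)d\mu}{\lambda-\mu},\label{EL}\\
\lambda^2P_0(\lambda)=\int\frac{V'(\lambda)-V'(\mu)}{\lambda-\mu}\,d\nu_0(\mu),
\qquad \int\mu V'(\mu)\,d\nu_0(\mu)=2.\label{P}
\end{gather}
Since $V\in C^5(\sigma)$, we have $\lambda^2P_0\in C^3(\sigma)$, and so
$P_0\in C^1(\sigma)$.
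\end{remark}

By \cite{HM}, the equation $Q''=sQ+2Q^3$ has exactly one solution on $\mathbb R$ with
$Q(+\infty)=0$ and $Q(s)\sim(-s/2)^{1/2}$ as $s\to-\infty$, and this solution satisfies
$Q>0$, $Q'<0$. Put $q(x)=\kappa Q(\kappa x)$ with $\kappa=(2P_0(0))^{-1/3}$. Equivalently,
\begin{equation}\label{Pain}
q''=\frac{xq}{2P_0(0)}+2q^3,\qquad q(+\infty)=0,\qquad
\lim_{x\to-\infty}\frac{q(x)}{(-x)^{1/2}}=\frac1{2P_0^{1/2}(0)} .
\end{equation}

\begin{theorem}\label{thm:1}
Assume \eqref{growth} and C1--C4. There are $\delta,C>0$, depending only on $V$, such
that for all large $n$ and all $|k|\le\delta n$
\begin{equation}\label{main}
J^{(n)}_{n+k}=1+\tilde s(-1)^kn^{-1/3}q\Big(\frac k{n^{1/3}}\Big)+\frac k{8nP_0(2)}+r_k,
\qquad |r_k|\le C\big(n^{-1}+|k/n|^{3/2}\big),
\end{equation}
where $\tilde s=(-1)^{n+1}=\mathrm{sign}(J^{(n)}_n-1)$.
\end{theorem}

This is Theorem 1 of \cite{Sh} (we refer throughout to the arXiv text), with the range
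$|k|\le n^{1/3}\log^2n$ enlarged and with two corrections. First, the sign is printed
there as $\mathrm{sign}(1-J_n^{(n)})$. This is a misprint, as the case $k=0$ shows.
Second, the remainder is stated there as $O(n^{-4/3}+|k/n|^2)$. We do not prove that
bound, because it is false.

\begin{proposition}\label{pro:sharp}
For $V=\lambda^4/4-\lambda^2+\mathrm{const}$, which satisfies C1--C4, there are $T,c>0$
such that $\max_{|k|\le Tn^{1/3}}|r_k|\ge c/n$ for all large $n$.
\end{proposition}

Two observations shorten the proof. The first is that, although the Jacobi matrix
differs from the free one by $n^{-1/3}$ near the index $n$, their squares differ only
by $n^{-2/3}$. A linear approximation therefore replaces the third order expansion of
\cite{Sh}. The second is that the diagonal entries $A_k$ of the function
$V'(\lambda)/\lambda$ of the Jacobi matrix obey an exact recursion, which makes them
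positive for odd $k$. For these $k$ the sequence $A_k^{1/2}$ solves a second order
difference equation with a monotone nonlinearity. The maximum principle then gives the
Hastings--McLeod solution, the sign and the error bound together. We need no initial
rate of convergence, no analysis of Stieltjes transforms near the origin, and no
stability inequality for $q$.

Several ingredients are borrowed. From \cite{Sh} we take the use of string equations,
Duhamel's formula for functions of a Jacobi matrix, the inversion of the convolution
with symbol $P_0$, test functions containing $1/P_0$, and the role of the equation
$X''=2X^3$ in the a priori bound. We obtain that bound by rescaling, in the manner of
\cite{GS}. The convergence $J_k^{(n)}\to1$ is due to \cite{APS}; we include a proof.
The recursion for $A_k$ is a compatibility condition of Chen and Ismail \cite{CI},
evaluated at the origin. The passage to $\lambda^2$ and the Painlev\'e XXXIV function
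$2Q^2-2Q'+s$ appear in \cite{CK2}. The square root of this function solves the
Ermakov--Painlev\'e II equation (see \cite{RC}), and upper and lower solutions were
applied to a discretisation of that equation in \cite{AR}. Selecting a solution of a
string equation by positivity goes back at least to \cite{LQ}.

Section \ref{sec:2} derives Theorem \ref{thm:1} from three lemmas, which are proved in
Section \ref{sec:3}. The Appendix contains the facts about $Q$ and about general Jacobi
matrices, and the proof of Proposition \ref{pro:sharp}.

\section{Proof of Theorem \ref{thm:1}}\label{sec:2}

Below $n$ is large, and $c,C$ are positive constants depending only on $V$. In
Sections \ref{sec:2} and \ref{sec:3} we write $k$ for the index called $n+k$ in
\eqref{main}.

Put $L=2+\e/2$, and let $p_k$, $J_k$ be the orthonormal polynomials and Jacobi
coefficients of the weight $e^{-nV}$ restricted to $[-L,L]$. Set $J_k=0$ for $k\le0$,
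and let $\J$ be the matrix on $\ell^2(\mathbb Z)$ whose only nonzero entries are
$\J_{k-1,k}=\J_{k,k-1}=J_k$. Then $\|\J\|\le L$ and
$f(\J)_{kk}=\int_{-L}^Lfp_k^2e^{-nV}$ for $k\ge0$.

\begin{lemma}\label{lem:1}
(i) There is $\delta_0\in(0,1/2)$ such that for $0\le k\le(1+\delta_0)n$
\[
|J_k^{(n)}-J_k|+p_k^2(L)e^{-nV(L)}\le e^{-cn}.
\]
(ii) If $n\to\infty$ and $k/n\to1$, then $J_k\to1$.
\end{lemma}

\noindent\textit{The string equations.}
Let $B(\lambda)=V'(\lambda)/\lambda$, and define for even $f$
\[
\ell(f)=\int_{-L}^LfBe^{-nV}d\lambda+\frac2{nL}f(L)e^{-nV(L)},\qquad A_k=\ell(p_k^2).
\]
For odd $\varphi\in C^1[-L,L]$, integration by parts gives
\begin{equation}\label{ibp}
\ell(\lambda\varphi)=\frac1n\int_{-L}^L\varphi'e^{-nV}d\lambda .
\end{equation}
The choice $\varphi=\lambda p_k^2$ yields $\ell(\lambda^2p_k^2)=(2k+1)/n$. Hence, by
Lemma \ref{lem:1}, for $|k-n|\le\delta_0n$
\begin{equation}\label{diag}
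(\J V'(\J))_{kk}=\frac{2k+1}n+O(e^{-cn}),\qquad B(\J)_{kk}=A_k+O(e^{-cn}).
\end{equation}
The choice $\varphi=p_kp_{k-1}$ yields $J_k\ell(\lambda p_kp_{k-1})=k/n$. Subtract the
same relation for $k-1$, and use $\lambda p_{k-1}=J_kp_k+J_{k-1}p_{k-2}$. We get the
exact recursion
\begin{equation}\label{rec}
J_k^2A_k-J_{k-1}^2A_{k-2}=\frac1n,\qquad k\ge1 .
\end{equation}
For $k=1$ the second term is absent. By induction, \emph{$A_k>0$ for every odd $k\ge1$}.

\medskip
\noindent\textit{Their local form.}
The entries of $\J^2$ are $2+\alpha_k$ and $1+\beta_k$, where
\[
\alpha_k=J_k^2+J_{k+1}^2-2,\qquad \beta_k=J_kJ_{k+1}-1 .
\]
We also put
\[
\Sigma_k^\pm=\alpha_k\pm(\beta_{k-1}+\beta_{k+1}),\qquad d_k=J_k-J_{k-1},\qquad
t_k=\frac{k-n+1/2}n,
\]
and write $\nabla x_k=x_{k+2}-x_k$ for any sequence $x$. The expected size of $J_k-1$ is
\[
m_k=\big(n^{-2/3}+|k-n|/n\big)^{1/2}.
\]
Since $1/n\le\min(m_k^2,m_k^3)$, this scale varies slowly:
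\begin{equation}\label{slow}
m_{k+l}^2\le m_k^2\big(1+\min(1,m_k)|l|\big).
\end{equation}
Let $\Lambda=\Lambda_n\ge1$ be the least number such that
\begin{equation}\label{Lambda}
|J_k-1|+|\alpha_k|^{1/2}\le M_k:=\Lambda m_k\qquad\text{for all }k\in\mathbb Z .
\end{equation}
We write $O_j$ for a quantity bounded by $CM_k^j$. Thus $J_k-1$ and $d_k$ are $O_1$,
while $\alpha_k$ and $\beta_k=(\alpha_k-d_{k+1}^2)/2$ are $O_2$, and $1/n=O_3$.

\begin{lemma}\label{lem:2}
We have $\nabla J_k=O_2$, $\nabla\alpha_k=O_3$, $\nabla\beta_k=O_3$, and for
$|k-n|\le\delta_0n$
\begin{equation}\label{local}
P_0(2)\Sigma_k^+=t_k+O_4,\qquad P_0(0)\Sigma_k^-=2A_k-t_k+O_4 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:3}
The numbers $\Lambda_n$ are bounded.
\end{lemma}

So in the rest of this section $O_j$ means $O(m_k^j)$. We consider only
$|k-n|\le\delta_1n$, with $\delta_1>0$ so small that $m_k$ is as small as needed.

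\medskip
\noindent\textit{The equation for $A_k^{1/2}$.}
Let $k$ be odd. By \eqref{rec}, $A_l\ge c/n+e^{-Cm_k}A_{l-2}$ for odd $l$ with
$|l-k|\le2/m_k$. Iterating $\lceil1/m_k\rceil$ times and using positivity, we obtain
\begin{equation}\label{xi}
\xi:=(nA_k)^{-1}=O_1 .
\end{equation}
Put $\tau_\pm=(A_{k\pm2}/A_k)^{1/2}$. The recursion \eqref{rec} at $k$ and at $k+2$ reads
\[
(1+\beta_{k-1})\tau_-=J_k(J_k^2-\xi)^{1/2},\qquad
(1+\beta_{k+1})\tau_+=J_{k+1}(J_{k+1}^2+\xi)^{1/2}.
\]
In particular $\tau_\pm=1+O_1$. Expanding in $\xi$, we find that the right hand sides
add up to
\[
2+\alpha_k-\frac{\xi^2}8(J_k^{-2}+J_{k+1}^{-2})+\frac{\xi^3}{16}(J_{k+1}^{-4}-J_k^{-4})+O_4
=2+\alpha_k-\frac{\xi^2}4+O_4 .
\]
Hence $\tau_++\tau_-=2+O_2$. Since $\beta_{k+1}-\beta_{k-1}=O_3$, it follows that
$\beta_{k-1}\tau_-+\beta_{k+1}\tau_+=\beta_{k-1}+\beta_{k+1}+O_4$. Therefore
\begin{equation}\label{tau}
\tau_++\tau_--2=\Sigma_k^--\xi^2/4+O_4 .
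\end{equation}
Introduce the scaled variables
\[
h=(2P_0(0)n)^{-1/3},\quad s_k=h(k-n+\tfrac12),\quad
w_k=\phi_k^2=\frac{A_k}{P_0(0)h^2},\quad \omega=(1+|s|)^{1/2},
\]
with $\phi_k>0$. At $s=s_k$ the product $h\omega$ is comparable with $m_k$. We have
$\xi=2h/w_k$ and, by \eqref{local}, $\Sigma^-_k=2h^2(w_k-s_k)+O_4$. Thus
$c/\omega\le w_k\le C\omega^2$, and \eqref{tau} becomes
\begin{equation}\label{erm}
\frac{\phi_{k+2}-2\phi_k+\phi_{k-2}}{4h^2\phi_k}=g(w_k)-\frac{s_k}2+O(h^2\omega^4),
\qquad g(w)=\frac w2-\frac1{4w^2}.
\end{equation}
The function $g$ is increasing on $(0,\infty)$. The continuous version of \eqref{erm}
has the following solution (see the Appendix).

\begin{proposition}\label{pro:HM}
The function $W=2Q^2-2Q'+s$ satisfies
\[
W'=1-2QW,\qquad c/\omega\le W\le C\omega^2,\qquad W+W^{-2}\ge c\omega^2,
\]
and $\Phi=W^{1/2}$ solves $\Phi''/\Phi=g(W)-s/2$. Moreover,
$|Q^{(j)}|\le C\omega^{j+1}$ and $|\Phi^{(j)}|\le C\omega^j\Phi$ for $j\le4$.
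\end{proposition}

\noindent\textit{The maximum principle.}
For odd $k$ put $Z_k=\log(\phi_k/\Phi(s_k))$. The bounds on $w_k$ and $W$ give
$|Z_k|\le C\log n$. We claim that for some $\delta>0$
\begin{equation}\label{Z}
Z_k=O_2,\qquad |k-n|\le2\delta n .
\end{equation}
Let $K$ be large and $\delta=K^{-3/2}$. Until $K$ is chosen, $c$ and $C$ do not depend
on it, and $n\ge n_0(K)$. Fix an odd $k_*$ with $|k_*-n|\le2\delta n$, and write
$s_*=s_{k_*}$. On the window $|k-k_*|\le\delta n$ consider the barrier
\[
\zeta(s)=Kh^2\big(K+|s_*|+(s-s_*)^2\big).
\]
There the sum $|\zeta'|+\zeta''+h^2\omega^2$ is at most $CK^{-1/2}\zeta$, and also at
most $CK\delta$. Hence
\begin{equation}\label{zeta}
|\zeta'|+\zeta''+h^2\omega^2\le CK^{-1/2}\min(\zeta,1).
\end{equation}
At the ends of the window $\zeta\ge cK\delta^2h^{-2}>|Z_k|$.

Suppose that $Z_k-\zeta(s_k)$ has a positive maximum over the odd sites of the window.
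It is attained at an interior site $k$, where
$\phi_{k\pm2}/\phi_k\le\Psi(s_k\pm2h)/\Psi(s_k)$ with $\Psi=\Phi e^\zeta$. Since
$|\Psi^{(j)}|\le C\omega^j\Psi$ for $j\le4$, Taylor's formula and \eqref{erm} give, at
$s=s_k$,
\[
g(w_k)-\frac s2\le\frac{\Psi''}\Psi+Ch^2\omega^4
=g(W)-\frac s2+2\zeta'\frac{\Phi'}\Phi+\zeta''+\zeta'^2+Ch^2\omega^4 .
\]
By \eqref{zeta}, $g(w_k)-g(W)\le CK^{-1/2}\omega^2\min(\zeta,1)$. On the other hand,
$w_k>We^{2\zeta}$, and
\[
|g(We^{\pm2\zeta})-g(W)|\ge c(W+W^{-2})\min(\zeta,1)\ge c\,\omega^2\min(\zeta,1).
\]
For $K$ large enough this is a contradiction. The same argument with
$\Psi=\Phi e^{-\zeta}$ excludes a negative minimum of $Z_k+\zeta(s_k)$. So
$|Z_{k_*}|\le\zeta(s_*)$, which is \eqref{Z}.

Next we show that
\begin{equation}\label{dZ}
\nabla Z_k=O_3,\qquad |k-n|\le3\delta n/2 .
\end{equation}
Let $\tau^0_\pm=\Phi(s_k\pm2h)/\Phi(s_k)=e^{O_1}$. By \eqref{Z},
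$g(w_k)-g(W(s_k))=O(h^2\omega^4)$. Comparing \eqref{erm} with Taylor's formula for
$\Phi$, we get
\[
\tau_+^0e^{\nabla Z_k}+\tau_-^0e^{-\nabla Z_{k-2}}=\tau_+^0+\tau_-^0+O_4 .
\]
As $(\nabla Z)^2=O_4$, this means $\nabla Z_k=e^{O_1}\nabla Z_{k-2}+O_4$. Consequently,
for $0\le j<N=\lceil1/m_k\rceil$ we have $\nabla Z_{k+2j}=\pi_j\nabla Z_k+O_3$ with
$\pi_j\ge c$. Summing over $j$ gives $cN|\nabla Z_k|\le|Z_{k+2N}-Z_k|+O_2=O_2$, and
\eqref{dZ} follows.

\medskip
\noindent\textit{Return to $J_k$.}
Put $y_k=J_{k-1}+J_k$. Then $y_k^2=4+\alpha_{k-1}+2\beta_{k-1}$, so
\begin{equation}\label{y}
y_k=2+\tfrac14(\alpha_{k-1}+2\beta_{k-1})+O_4 .
\end{equation}
For odd $k$ the recursion \eqref{rec} can be written as
\[
y_kd_k(w_k+w_{k-2})+(2+\alpha_{k-1})(w_k-w_{k-2})=4h,
\]
whence
\[
d_k=\frac{2h}{w_k+w_{k-2}}-\frac{w_k-w_{k-2}}{w_k+w_{k-2}}+O_3 .
\]
Both fractions are $O_1$. Replacing $w_l$ by $W(s_l)$ changes the first by $O_3$
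because of \eqref{Z}, and the second by $O_3$ because of \eqref{dZ}. Taylor's formula at
the midpoint $s_{k-1}$ now gives $d_k=h(1-W')/W+O_3$, that is,
\begin{equation}\label{d}
d_k=2(-1)^{k+1}hQ(s_{k-1})+O_3 .
\end{equation}
By \eqref{y} and Lemma \ref{lem:2}, $d_{k-1}+2d_k+d_{k+1}=\nabla y_{k-1}=O_3$, so
\eqref{d} holds for even $k$ too. For the same reasons,
\[
y_k+y_{k+1}=4+\tfrac14(\Sigma^+_{k-1}+\Sigma^+_k)+O_3=4+\frac{k-n}{2nP_0(2)}+O_3 .
\]
Since $4J_k=y_k+y_{k+1}+d_k-d_{k+1}$, we conclude that for $|k-n|\le\delta n$
\[
J_k=1+(-1)^{k+1}hQ\big(h(k-n)\big)+\frac{k-n}{8nP_0(2)}+O(m_k^3).
\]
Together with Lemma \ref{lem:1}(i) this is \eqref{main}. The two expressions for
$\tilde s$ agree because $Q(0)>0$. \qed

\section{Auxiliary results}\label{sec:3}

\begin{proof}[Proof of Lemma \ref{lem:1}]
(i) This is the usual restricted range argument (cf.\ \cite{ST}). Fix $\eta>0$. By C4
and \eqref{growth}, there is $a=a(\eta)\in(0,1/2)$ such that
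$u(\lambda)-\max u\le-4a\log(2+|\lambda|)$ for $|\lambda|\ge2+\eta$. Let $p$ be a real
polynomial of degree at most $(1+a)n$, and let $G(z)=\log|(z+\sqrt{z^2-4})/2|$ be the
Green function of $\mathbb C\setminus\sigma$. The function
\[
\log|p(z)|-n\int\log|z-\mu|\rho(\mu)d\mu-anG(z)
\]
is subharmonic and bounded above off $\sigma$, so it does not exceed its maximum on
$\sigma$. On the real line this says that
$p^2e^{-nV}\le e^{n(u-\max u+2aG)}\max_\sigma p^2e^{-nV}$.
On an interval $I\subset\sigma$ of length $1/n$ the weight varies by a bounded factor,
and expansion in Legendre polynomials gives $\max_Ip^2\le n(\deg p+1)^2\int_Ip^2$. Hence
\begin{equation}\label{tail}
p^2(\lambda)e^{-nV(\lambda)}\le Cn^3(2+|\lambda|)^{-2an}\int_\sigma p^2e^{-nV},
\qquad|\lambda|\ge2+\eta .
\end{equation}
Take $\eta=\e/2$ and $\delta_0=a(\e/2)$. Then \eqref{tail} bounds $p_k^2(L)e^{-nV(L)}$.
It also shows that restriction to $[-L,L]$ changes the norm of $p$ by a factor
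$1+O(e^{-cn})$. As $J_k$ is the ratio of the least norms of monic polynomials of degrees
$k$ and $k-1$, part (i) follows.

(ii) The sum $\sum_{l<n}p_l^2(\lambda)=\sup_{\deg p<n}p^2(\lambda)/\|p\|^2$ also changes
by a factor $1+O(e^{-cn})$. By Remark \ref{rem:1},
$n^{-1}\sum_{0\le l<n}(\J^j)_{ll}\to\int\lambda^j\rho$ for every $j$. The zeros
$\mu_1,\dots,\mu_k$ of $p_k$ are the eigenvalues of the block $(\J_{il})_{0\le i,l<k}$,
so $\sum_i\mu_i^j=\sum_{0\le l<k}(\J^j)_{ll}+O(1)$ for fixed $j$. Thus
$n^{-1}\sum_i\delta_{\mu_i}$ converges weakly to $\rho$ when $k/n\to1$.

Let $\nu$ be a weak limit point of the probability measures
$d\nu_k=p_k^2e^{-nV}d\lambda$ on $[-L,L]$. By \eqref{tail}, $\nu$ is supported in
$\sigma$. Apply \eqref{ibp} to $\varphi p_k^2$ with $\varphi$ odd. Since
$p_k'=\sum_ip_k/(\lambda-\mu_i)$, and each summand is orthogonal to $p_k$, we obtain
\[
\int V'\varphi\,d\nu_k=\frac2n\sum_{i=1}^k\int
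\frac{\varphi(\lambda)-\varphi(\mu_i)}{\lambda-\mu_i}\,d\nu_k(\lambda)+o(1).
\]
Pass to the limit and use \eqref{EL}:
\begin{equation}\label{loop}
\int d\nu(\lambda)\ \mathrm{p.v.}\!\int\frac{\varphi(\mu)\rho(\mu)}{\lambda-\mu}\,d\mu=0 .
\end{equation}
The Chebyshev polynomials satisfy $U_{2j-1}(\mu/2)=(-1)^{j-1}j\mu+O(\mu^3)$ and
\[
\frac1{2\pi}\,\mathrm{p.v.}\!\int_\sigma\frac{U_{j-1}(\mu/2)\sqrt{4-\mu^2}}{\lambda-\mu}\,d\mu
=T_j(\lambda/2),\qquad\lambda\in\sigma .
\]
We may therefore take for $\varphi$ an odd $C^1$ extension of
$(U_{2j-1}(\mu/2)+(-1)^jj\mu)/(\mu^2P_0(\mu))$. Then \eqref{loop} becomes
\[
\int T_{2j}(\lambda/2)\,d\nu=(-1)^{j-1}j\int T_2(\lambda/2)\,d\nu .
\]
The left side is bounded in $j$, so both sides vanish. In particular
$\int\lambda^2d\nu=2$ and $\int\lambda^4d\nu=6$. This means that, whenever $k/n\to1$,
\[
J_k^2+J_{k+1}^2\to2,\qquad J_{k-1}^2J_k^2+J_{k+1}^2J_{k+2}^2\to2 .
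\]
Any limit point $x$ of $J_k^2$ thus satisfies $2x(2-x)=2$, and so $x=1$.
\end{proof}

For Lemma \ref{lem:2} we need the following first order expansion, proved in the
Appendix. For even $f$ put
\[
\D f(\lambda)=\int\frac{f(\lambda)-f(\mu)}{\lambda^2-\mu^2}\,d\nu_0(\mu).
\]

\begin{proposition}\label{pro:lin}
Let $f(\lambda)=v(\lambda)/\lambda$, where $v$ is odd and belongs to the Sobolev space
$H^5(\mathbb R)$. Then $\D f(2\cos\theta)=\sum_lc_le^{2il\theta}$, with $c_l=c_{-l}$ and
$\sum_l(1+l^2)|c_l|<\infty$. Let $\J$ be a Jacobi matrix on $\ell^2(\mathbb Z)$ with zero
diagonal and $\|\J\|\le L$. Suppose that for some $k$ and $M>0$ we have
$|\alpha_{k+l}|+|\beta_{k+l}|\le M^2(1+M|l|)$ for all $l$. Then
\begin{equation}\label{lin}
f(\J)_{kk}=\int f\,d\nu_0+\sum_{l\ \mathrm{even}}c_l\alpha_{k+l}
+2\sum_{l\ \mathrm{odd}}c_l\beta_{k+l}+O(M^4),
\end{equation}
with a constant depending only on $v$ and $L$.
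\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:2}]
After a smooth even cutoff outside $[-L,L]$, Proposition \ref{pro:lin} applies to $f=B$
and to $f=\lambda V'=\lambda^2B$. By \eqref{slow} we can take $M=CM_k$. Symmetrising the
first integral of \eqref{P} in $\mu$, we get
\[
\lambda^2P_0=\D(\lambda^2B)=\lambda^2\D B+\int B\,d\nu_0 .
\]
At $\lambda=0$ this shows that the last integral vanishes. So
\begin{equation}\label{symbols}
\int B\,d\nu_0=0,\quad \D B=P_0,\qquad \int\lambda V'd\nu_0=2,\quad
\D(\lambda V')=\lambda^2P_0 .
\end{equation}

Let $\mathcal W$ be the convolution algebra of sequences with $\sum(1+l^2)|c_l|<\infty$.
Wiener's lemma \cite{GRS} states that an element of $\mathcal W$ whose Fourier series
has no zeros is invertible in $\mathcal W$. By \eqref{slow}, convolution with an element
of $\mathcal W$ preserves the bounds $O_j$ for $j\le4$. Note also that a uniformly
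bounded quantity which is $O_{j+1}$ is $O_j$.

Put $B_k=B(\J)_{kk}$ and $\gamma_k=d_{k+1}^2=\alpha_k-2\beta_k$. By \eqref{lin},
$B_k=O_2$. Since $\D B=P_0>0$, we can solve \eqref{lin} for $\alpha$:
\begin{equation}\label{inv}
\alpha_k=\sum_lc_l'B_{k+l}+\sum_lc_l''\gamma_{k+l}+O_4,\qquad c',c''\in\mathcal W .
\end{equation}
We also have, for all $k\in\mathbb Z$,
\begin{align}
2\nabla J_k&=\alpha_{k+1}-\alpha_k-\nabla(J_k-1)^2,\label{dJ}\\
\nabla B_k&=n^{-1}-(J_{k+2}^2-1)B_{k+2}+(J_{k+1}^2-1)B_k+O_4 .\label{dB}
\end{align}
Here \eqref{dJ} is an identity. Relation \eqref{dB} follows from \eqref{diag} and
\eqref{rec} if $|k-n|\le\delta_0n/2$, and is trivial otherwise, since then $M_k\ge c$.

From \eqref{dJ} we get $\nabla J=O_2$, so $\nabla(J-1)^2$ and $\nabla\gamma$ are $O_3$.
From \eqref{dB} we get $\nabla B=O_3$, and then \eqref{inv} gives $\nabla\alpha=O_3$.
Now apply $\nabla$ once more, using the Leibniz rule. In the same order we obtain
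$\nabla^2J=O_3$, $\nabla^2\gamma=O_4$, $\nabla^2B=O_4$ and $\nabla^2\alpha=O_4$.
Thus both $x=\alpha$ and $x=\beta$ satisfy $x=O_2$, $\nabla x=O_3$, $\nabla^2x=O_4$.

Let $l\ge2$, and let $l_0\in\{0,1\}$ have the parity of $l$. Then
\[
|x_{k+l}+x_{k-l}-x_{k+l_0}-x_{k-l_0}|\le Cl^2M_k^4 .
\]
Indeed, for $l\le1/M_k$ the expression is a sum of at most $l^2$ second differences,
each $O(M_k^4)$ by \eqref{slow}. For $l>1/M_k$ each of its four terms is
$O(M_k^2(1+M_kl))$. Since $\sum c_l=\D f(2)$ and $\sum(-1)^lc_l=\D f(0)$, formula
\eqref{lin} reduces to
\[
f(\J)_{kk}=\int f\,d\nu_0+\tfrac12\D f(2)\,\Sigma_k^++\tfrac12\D f(0)\,\Sigma_k^-+O_4 .
\]
In view of \eqref{diag} and \eqref{symbols}, the cases $f=\lambda V'$ and $f=B$ give
\eqref{local}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:3}]
Suppose that $\Lambda\to\infty$ along a subsequence. Choose $k=k(n)$ for which
\eqref{Lambda} is an equality, and put $M=M_k$. The left side of \eqref{Lambda} is
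bounded, so $m_k\to0$ and $k/n\to1$. By Lemma \ref{lem:1}(ii), $M\to0$.

Consider the sites $l=k+2j$ with $|j|M\le T$, for any fixed $T$. By \eqref{slow},
$m_l^2\le m_k^2(1+2T/\Lambda)$. Hence $M_l\le2M$ for large $n$, while $t_l=o(M^2)$ and
$1/n=o(M^3)$. Since $\nabla J=O_2$,
\[
\Sigma_l^-=J_ld_l-J_{l+1}d_{l+2}=d_l^2-\nabla d_l+O(M^3).
\]
So \eqref{local} and \eqref{rec} give $A_l=O(M^2)$ and
\[
\nabla d_l=d_l^2-2A_l/P_0(0)+o(M^2),\qquad\nabla A_l=-2d_lA_l+o(M^3).
\]
Define $X(jM)=d_l/M$ and $Y(jM)=2A_l/(P_0(0)M^2)$, and interpolate linearly. For large
$n$ these functions and their slopes are bounded on $[-T,T]$ by a constant independent
of $T$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a
solution of
\[
X'=X^2-Y,\qquad Y'=-2XY
\]
that is bounded on $\mathbb R$. Then $X''=2X^3$ and $(X^2)''=2X'^2+4X^4$. A bounded
convex function is constant, so $X=0$, and then $Y=0$.

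Thus $d_k=o(M)$ and $A_k=o(M^2)$. By \eqref{local},
$2\alpha_k=\Sigma_k^++\Sigma_k^-=o(M^2)$. Also
$2(J_k^2-1)=\alpha_{k-1}+(J_{k-1}+J_k)d_k=o(M)$. This contradicts
$|J_k-1|+|\alpha_k|^{1/2}=M$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{pro:HM}]
We have $0<Q\le C\omega$, so $|Q''|\le C\omega^3$ by the equation. Taylor's formula on
an interval of length $1/\omega$ gives $|Q'|\le C\omega^2$. Differentiating the equation
gives the bounds on the higher derivatives. In particular $|W|\le C\omega^2$.
The equation for $Q$ also gives $W'=1-2QW$, and integration from $-\infty$ yields
\[
W(s)=\int_{-\infty}^s\exp\Big(-2\int_t^sQ\Big)dt .
\]
The part $t\ge s-1/\omega$ of this integral shows that $W\ge c/\omega$. Since $Q$
decreases, $W\le1/(2Q)$, so $W^{-2}\ge c\omega^2$ for $s\le1$. For $s\ge1$ we have
$W\ge s\ge c\omega^2$.

Finally, $\Phi'/\Phi=1/(2W)-Q$ and $(1/W)'=2Q/W-1/W^2$. These two formulas give
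$\Phi''/\Phi=Q^2-Q'-1/(4W^2)=g(W)-s/2$. By induction they also give
$(\Phi'/\Phi)^{(j)}=O(\omega^{j+1})$, and hence the bounds on $\Phi^{(j)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:lin}]
We first identify the coefficients. The function $f(\lambda)=\int_0^1v'(t\lambda)dt$
belongs to $H^4$. So $f(2\cos\theta)=f_0+2\sum_{j\ge1}f_j\cos2j\theta$ with
$\sum j^8f_j^2<\infty$, and therefore $\sum j^3|f_j|<\infty$. Let
$I_j=\{1-j,3-j,\dots,j-1\}$. For $\lambda=2\cos\theta$ and $\mu=2\cos\theta'$,
\begin{equation}\label{dd}
\frac{f(\lambda)-f(\mu)}{\lambda^2-\mu^2}
=\sum_{j\ge1}f_j\frac{\sin j(\theta+\theta')}{\sin(\theta+\theta')}\,
\frac{\sin j(\theta-\theta')}{\sin(\theta-\theta')}
=\sum_{j\ge1}f_j\sum_{l,b\in I_j}e^{i(l+b)\theta+i(l-b)\theta'} .
\end{equation}
Averaging over $\theta'$, we find $c_l=\sum_{j:\,l\in I_j}f_j$. This proves the first
assertion.

All terms of \eqref{lin} are bounded, so we may assume $M\le1$. Write
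\[
f(\lambda)=\int_0^\infty\hat v(t)\,\frac{\sin t\lambda}\lambda\,dt,\qquad
\int_0^\infty(1+t^{10})|\hat v|^2dt<\infty .
\]
Let $\J_0$ be the Jacobi matrix with all $J_l=1$, and put
\[
\Delta=\J^2-\J_0^2,\qquad S(t)=\frac{\sin t\J}{\J},\qquad S_0(t)=\frac{\sin t\J_0}{\J_0}.
\]
The nonzero entries of $\Delta$ are $\Delta_{ll}=\alpha_l$ and
$\Delta_{l\pm1,l\mp1}=\beta_l$, and $\|S\|,\|S_0\|\le t$. Since $S''+\J_0^2S=-\Delta S$,
Duhamel's formula and its adjoint give $S_0-S=S_0*\Delta S=S*\Delta S_0$, where $*$ is
convolution over $[0,t]$. Hence
\begin{equation}\label{E}
S=S_0-S_0*\Delta S_0+E,\qquad E=(S_0-S)*\Delta S_0=S_0*\Delta S*\Delta S_0 .
\end{equation}
The function $\lambda^{-1}\sin t\lambda$ is bounded by $\min(t,|\lambda|^{-1})$, and its
derivative in $\lambda$ by $Ct\min(t,|\lambda|^{-1})$. By Parseval's identity,
$\sum_lS_0(t)_{k+l,k}^2\le Ct$ and $\sum_ll^2S_0(t)_{k+l,k}^2\le Ct^3$. For the basis
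vector $e_k$ we get
\[
\|\Delta S_0(t)e_k\|\le CM^2t^{1/2}(1+Mt).
\]
The last expression in \eqref{E} now gives $|E_{kk}|\le CM^4t^4$ for $t\le1/M$. The
preceding one gives $|E_{kk}|\le CM^3t^{7/2}$ for $t\ge1/M$. By the Schwarz inequality,
$\int_0^\infty t^4|\hat v|\le C$ and $\int_{1/M}^\infty t^{7/2}|\hat v|\le CM$.
So $\int\hat vE_{kk}\,dt=O(M^4)$.

The term $S_0$ in \eqref{E} contributes $f(\J_0)_{kk}=\int f\,d\nu_0$. For the linear
term, the scalar case of Duhamel's formula gives
\[
-\int_0^\infty\hat v(t)\Big(\frac{\sin t\lambda}\lambda*\frac{\sin t\mu}\mu\Big)dt
=\frac{f(\lambda)-f(\mu)}{\lambda^2-\mu^2}.
\]
In the Fourier representation $\J_0$ is multiplication by $2\cos\theta$. Therefore, by
\eqref{dd},
\[
-\int_0^\infty\hat v(t)(S_0*\Delta S_0)_{kk}\,dt
=\sum_{j\ge1}f_j\sum_{l,b\in I_j}\Delta_{k+l+b,\,k+l-b}.
\]
For even $l$ only $b=0$ contributes, and for odd $l$ only $b=\pm1$. These are the two
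sums in \eqref{lin}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:sharp}]
Here $P_0=1$, and C4 holds because $u'=-\lambda^2\sqrt{\lambda^2-4}$ for $\lambda>2$.
The string equation for $R_l=(J_l^{(n)})^2$ is (see \cite{BI})
\[
G_l(R):=R_{l-1}+R_l+R_{l+1}-2-\frac l{nR_l}=0 .
\]
Put $\eta=n^{-1/3}$, $x=\eta(l-n)$, $\varsigma=(-1)^{l+1}$ and $a=1+\eta^2x/8$. The
square of the main term in \eqref{main} is $R^*_l=R^{e}+\varsigma R^{o}$, where
$R^{e}=a^2+\eta^2q^2$ and $R^{o}=2\eta aq$. We have
$l/(nR_l^*)=\Theta(R^e-\varsigma R^o)$, where, for bounded $x$,
\[
\Theta=\frac{1+\eta^2x}{(a^2-\eta^2q^2)^2}
=1+\eta^2\Big(\frac x2+2q^2\Big)+\eta^4\Big(3q^4+\frac{xq^2}2-\frac{11x^2}{32}\Big)+O(\eta^6).
\]
Let $D^2$ be the central second difference in $x$ with step $\eta$. Taylor's formula and
\eqref{Pain} give
\begin{align*}
G_l(R^*)&=(3-\Theta)R^e-2+D^2R^e+\varsigma\big((\Theta-1)R^o-D^2R^o\big)
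=\eta^4F_4+\varsigma\eta^5F_5+O(\eta^6),\\
F_4&=\tfrac14x^2-\tfrac12xq^2-q^4+2q'^2,\qquad
F_5=4q^5+\tfrac13xq^3-\tfrac{35}{48}x^2q-2qq'^2-\tfrac23q' .
\end{align*}
The function
\[
H=F_5+qF_4=3q^5-\tfrac16xq^3-\tfrac{23}{48}x^2q-\tfrac23q'
\]
is not identically zero, since $H\sim-x^2q/4$ as $x\to-\infty$. Choose $T$ and
$\varphi\in C_0^\infty(-T,T)$ with $\int\varphi H=1$, and put
$\chi_l=\varphi(x)(\varsigma+\eta q(x))$. Two summations by parts show that
$\sum_l\varsigma\varphi F_4=O(\eta)$. Hence
\begin{equation}\label{test}
\sum_l\chi_lG_l(R^*)=\eta^4+O(\eta^5).
\end{equation}
On the other hand, let $z=R^*-R$. By Theorem \ref{thm:1},
\[
G_l(R^*)=G_l(R^*)-G_l(R)=z_{l-1}+z_{l+1}+\big(2-4\varsigma\eta q+O(\eta^2)\big)z_l ,
\]
while $\chi_{l-1}+\chi_{l+1}+(2-4\varsigma\eta q)\chi_l=O(\eta^2)$. So the sum in
\eqref{test} is at most $C\eta\max_{|x|\le T}|z_l|$. Since $|z_{n+k}|\le C|r_k|$, we get
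$\max_{|k|\le Tn^{1/3}}|r_k|\ge c\eta^3=c/n$.
\end{proof}

\end{document}
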